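# Halvatron: A Budgeted Online Learning Machine for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples must an online learner store in order to keep its mistake bound? This question has been studied at length for kernels. We address it for arbitrary hypothesis classes. We first give MPS, a rule that turns any deterministic streaming estimate of the best performance in hindsight into a learner with the same memory. Combining MPS with a hierarchy of halving steps gives a budgeted learner, called Halvatron.

On a class of VC dimension $d$ and Littlestone dimension $D$, Halvatron makes $O(D)$ mistakes on realizable sequences while storing $O(d\log^3(2D/d))$ examples. The classical algorithm stores $D$. Halvatron is deterministic and tolerates adversarial label noise. For every real-valued class that is online learnable at a polynomial rate, we determine the trade-off between hinge-loss mistake bounds and memory up to logarithmic factors. It is governed by the batch fat-shattering dimension. Finally, we prove that under noise some dependence of the memory on $D$ is unavoidable.

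## 1 Introduction

An online classifier receives examples $(x_t,y_t)$, $t=1,\ldots,T$, and predicts each label $y_t\in\{-1,1\}$ before seeing it. Let $M_T$ be the set of rounds on which it errs. Many online algorithms represent their hypothesis by a set of past examples, called the active set. A budgeted algorithm keeps at most $B$ examples in this set and cannot recall one that it has removed.

Liao et al. (2024) ask how prediction performance varies with $B$. Let $L_T(f)$ be the cumulative hinge loss of a function $f$ of norm at most $U$ in a reproducing kernel Hilbert space (RKHS). For $U\le\sqrt B/4$, their Ahpatron algorithm satisfies

$$
|M_T|\le L_T(f)+O\Big(\frac{U}{\sqrt B}L_T(f)+U\sqrt B\Big).\tag{1}
$$

When its active set is full, Ahpatron removes half of the examples and projects onto the span of the rest.

The question makes sense for any hypothesis class. For a binary class of Littlestone dimension $D$, the Standard Optimal Algorithm (SOA) of Littlestone (1988) needs to store only its mistakes. On realizable sequences it achieves

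$$
|M_T|\le D\quad\text{with}\quad B=D.\tag{2}
$$

To our knowledge, no budget of smaller order was known to give $O(D)$ mistakes for general classes.

These results leave the role of the budget unclear, for two reasons.

(i) Both tie the budget to the mistake bound. The Perceptron makes up to $U^2$ mistakes on separable data, and (1) requires $B\ge16U^2$.

(ii) The standard obstruction to a small budget is a shattered set (Floyd and Warmuth 1995; Dekel, Shalev-Shwartz, and Singer 2008). Shattering is a batch notion, whereas mistake bounds are sequential. The two agree for a worst-case kernel, but in general $D$ can be arbitrarily large when the VC dimension is one.

We show that the batch notion determines the budget, and that the sequential one enters only through logarithms.

### 1.1 Main Results

We write $s=B+b$ for the total memory of a learner that stores $B$ examples and $b$ further bits. Let $\mathrm{OPT}_T$ be the number of errors of the best hypothesis in the class.

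**Optimal mistake bound on a nearly VC-sized budget.** For every binary class and every $\varepsilon\in(0,1]$, Halvatron satisfies

$$
|M_T|\le(2+\varepsilon)\mathrm{OPT}_T+O\Big(\frac D\varepsilon\Big)
\quad\text{with}\quad
B=O\Big(\frac d{\varepsilon^2}\log^3\frac{2D}d\Big)\tag{3}
$$

on every sequence (Corollary 1). The budget does not depend on $T$, and its dependence on $D/d$ is exponentially better than in (2). Even with unlimited memory, no deterministic learner can guarantee fewer than $2\,\mathrm{OPT}_T+D$ mistakes (Littlestone and Warmuth 1994).

**The trade-off for real-valued classes.** Let $\gamma_k$ be the largest margin with which the absolutely convex hull of the class shatters $k$ points. Let $\rho^*(s)$ be the best coefficient that can replace $1/\sqrt B$ in (1) with memory $s$. For every class that is online learnable at some polynomial rate,

$$
\rho^*(s)\ge\gamma_{5s},\qquad
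\rho^*\big(Ck\log^2(1/\gamma)\big)\le C\gamma\log(1/\gamma)\quad\text{for }\gamma_k<\gamma\le\tfrac12
$$

(Corollary 2). The online rate affects only the constant $C$.

**The Littlestone dimension cannot be dropped.** On every binary class, a deterministic learner with a constant competitive ratio needs memory $\Omega(d+\log^*D)$. On some classes it needs $s\log(s+2)=\Omega(d\log\log(D/d))$ (Theorems 4 and 5). Thus no function of the VC dimension bounds the memory of deterministic noise-tolerant online learning.

### 1.2 Related Work

Budgeted kernel learning includes the Forgetron (Dekel, Shalev-Shwartz, and Singer 2008), the randomized budget Perceptron (Cesa-Bianchi and Gentile 2006) and the Projectron (Orabona, Keshet, and Caputo 2008). Li and Liao (2023) and Liao et al. (2024) remove half of the active set at a time. All of these analyses use Hilbert space geometry.

Floyd (1989) and Floyd and Warmuth (1995) studied learning with few saved examples and its connection to sample compression. Moran and Yehudayoff (2016) gave compression schemes of size $2^{O(d)}$, and Cai et al. (2026) reduced the size to nearly quadratic in $d$.

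The result closest to ours is a stable compression scheme of size $O(d\log^2(2+D/d))$ (arXiv:2612.25536). It extends a bound of Huang and Lu for finite classes, and its proof combines a random half-sample with a potential on query trees. A compressor, however, selects its examples with the whole sample in view and is not charged for mistakes. Our learner must discard examples before seeing the future. We pay one more logarithm and claim no improvement for offline compression.

Our tools have several sources. Backward induction and sequential Rademacher complexity follow Rakhlin, Shamir, and Sridharan (2012). Foster, Rakhlin, and Sridharan (2018) showed that a learner need only retain additive sufficient statistics. MPS applies this idea to approximate, non-additive summaries. The hierarchy of halvings is the merge-and-reduce method (Munro and Paterson 1980; Chazelle and Matoušek 1996; Bagchi et al. 2007). Uniform sampling cannot replace it, because against adaptive streams the required sample size depends on the Littlestone dimension (Alon et al. 2021). Our halving lemma optimizes a random linear cost, as in partial coloring (Eldan and Singh 2018).

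## 2 Problem Setting and Preliminaries

### 2.1 Notations

Logarithms are to base 2. Let $\mathcal X$ be any set and let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be nonempty. Write $\mathbb F=\mathrm{conv}(\mathcal F\cup-\mathcal F)$. For a finite combination $\theta=\sum_ia_i\delta_{x_i}$ of point masses, define

$$
\theta(f)=\sum_ia_if(x_i),\qquad\|\theta\|=\sup_{f\in\mathbb F}\theta(f).
$$

This is a seminorm, and $\|\delta_x\|\le1$. Inside a sum, an example $z=(x,y)$ stands for $y\delta_x$. The hinge loss is $L_T(f)=\sum_{t\le T}\max\{0,1-y_tf(x_t)\}$.

A binary class is denoted by $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$. Its VC dimension $d$ is the largest size of a shattered set. Its Littlestone dimension $D$ is the largest depth of a shattered binary tree. We assume $1\le d\le D<\infty$.

### 2.2 Budgeted Online Learning

A *$(B,b)$-learner* has a state $(S_t,w_t)$, where $S_t$ is an unordered set of at most $B$ examples and $w_t\in\{0,1\}^b$. Initially $S_1=\emptyset$. The prediction is a fixed function of the state and $x_t$. The next state is a fixed function of the state and $(x_t,y_t)$, subject to

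$$
S_{t+1}\subseteq S_t\cup\{(x_t,y_t)\}.
$$

All weights and counters are charged to $b$. The learner knows the class. As for SOA, computation within a round is not restricted.

### 2.3 Batch and Sequential Complexity

The *shattering margin* is

$$
\gamma_k=\sup_{x_1,\ldots,x_k}\ \min_{\|a\|_1=1}\Big\|\sum_{i=1}^ka_i\delta_{x_i}\Big\|.
$$

By convex separation, this is the supremum of the margins with which $\mathbb F$ realizes all labelings of some $k$ points. It is the inverse of the fat-shattering dimension of $\mathbb F$.

The *sequential Rademacher complexity* is

$$
\mathfrak R_n=\sup\ \mathbb E\Big\|\sum_{t=1}^n\sigma_t\delta_{x_t(\sigma_1,\ldots,\sigma_{t-1})}\Big\|.
$$

Here the $\sigma_t$ are independent uniform signs, and the supremum is over the functions $x_t(\cdot)$.

**Theorem 1 (Dudley 1978; Alon et al. 2021).** There is an absolute constant $C_0\ge1$ such that every binary class satisfies

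$$
\gamma_k\le C_0\sqrt{d/k}\qquad\text{and}\qquad\mathfrak R_n\le C_0\sqrt{Dn}.
$$

The first bound is the usual Rademacher bound for VC classes, applied with $a=\sigma/k$.

## 3 MPS

Budgeted learners are usually analyzed by bounding the damage that each removal does to the current hypothesis. We reverse the order. We fix the rule that maintains the memory, and then derive the best predictions for that rule.

Fix an epoch length $n$. A *summary* is a deterministic machine with an initial state $q_0$ and an update $q\mapsto q\oplus z$. Its state determines the number $|q|$ of examples absorbed so far. When $|q|=n$, it outputs a number $\mathrm{est}(q)$. The summary has *error $E$* if, for all $z_1,\ldots,z_n$,

$$
\Big|\,\mathrm{est}(q_0\oplus z_1\oplus\cdots\oplus z_n)-\Big\|\sum_{t=1}^nz_t\Big\|\,\Big|\le E.
$$

Set $V(q)=\mathrm{est}(q)$ when $|q|=n$. For reachable states with $|q|<n$, set

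$$
V(q)=\sup_{x}\ \min_{p\in[-1,1]}\ \max_{y\in\{-1,1\}}\big[V(q\oplus(x,y))-yp\big].\tag{4}
$$

The inner minimum is attained at

$$
p(q,x)=\mathrm{clip}_{[-1,1]}\Big(\frac{V(q\oplus(x,1))-V(q\oplus(x,-1))}2\Big).\tag{5}
$$

We call the resulting algorithm MPS (Minimax Prediction from a Summary).

> **Algorithm 1: MPS**
>
> Set $q=q_0$. For $t=1,2,\ldots$:
> 1. Receive $x_t$ and compute $p_t=p(q,x_t)$.
> 2. Predict $\hat y_t=\mathrm{sign}(p_t)$, with $\mathrm{sign}(0)=1$.
> 3. If $\hat y_t\ne y_t$, set $q\leftarrow q\oplus(x_t,y_t)$.
> 4. If $|q|=n$, set $q\leftarrow q_0$.

The *aggressive variant* updates $q$ on every round and predicts $1$ with probability $(1+p_t)/2$.

**Theorem 2.** Suppose the summary has error $E$, and let $\mathcal U$ be the set of rounds up to $T$ on which it is updated. For both variants and every $f\in\mathbb F$,

$$
\sum_{t\in\mathcal U}y_t\big(f(x_t)-p_t\big)\le\Big\lceil\frac{|\mathcal U|}n\Big\rceil(\mathfrak R_n+2E).
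$$

The summary has to estimate only one number, and only at the end of an epoch. This is a question about approximating sums, so batch complexity can control it.

## 4 Halvatron

Choose an integer $k\ge1$ and a number $\gamma>\gamma_k$. Put

$$
m=25k,\qquad Q=m\lceil1/\gamma\rceil,\qquad J=\max\{0,\lceil\log(n/m)\rceil\}.
$$

A *block* is a probability vector on at most $m$ examples whose entries are multiples of $1/Q$. For a probability vector $\alpha$ on at most $2m$ examples, define

$$
\mathrm{Halve}(\alpha)\in\mathop{\arg\min}_{\substack{\beta\text{ a block}\\ \mathrm{supp}\,\beta\subseteq\mathrm{supp}\,\alpha}}\Big\|\sum_z\big(\beta(z)-\alpha(z)\big)z\Big\|.\tag{6}
$$

There are finitely many candidates, and ties are broken by a fixed rule. This is the analogue, in the seminorm of $\mathcal F$, of the best half-projection discussed by Liao et al. (2024).

Applying (6) to the whole memory each time it fills would expose old examples to about $n/m$ projections. We therefore merge only blocks that represent equally many examples. Each example then passes through at most $J$ projections.

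The state consists of a buffer of fewer than $m$ examples, counted with multiplicity, and at most one block $\beta_j$ at each level $j\ge0$. Define

$$
\hat\theta(q)=\sum_{z\in\text{buffer}}z+\sum_j2^jm\sum_z\beta_j(z)z,
\qquad\mathrm{est}(q)=\|\hat\theta(q)\|.
$$

> **Algorithm 2: Halvatron**
>
> Run MPS from the empty state, with $q\oplus z$ computed as follows.
> 1. Add $z$ to the buffer. If the buffer has fewer than $m$ examples, stop.
> 2. Let $\beta$ be the empirical distribution of the buffer. Empty the buffer and set $j=0$.
> 3. While level $j$ holds a block $\beta_j$: set $\beta\leftarrow\mathrm{Halve}((\beta+\beta_j)/2)$, empty level $j$, and increase $j$ by one.
> 4. Store $\beta$ at level $j$.

The active set consists of the examples in the buffer and in the blocks.

## 5 Theoretical Analysis

The first lemma shows that a shattered set is the only obstacle to halving. All proofs are in the appendix.

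**Lemma 1.** The minimum in (6) is at most $15\gamma$.

**Lemma 2.** The summary of Algorithm 2 has error at most $15\gamma Jn$. Halvatron is a $(B,b)$-learner with

$$
B=25k(J+1),\qquad b=\big\lceil B\log\big(e^2(J+1)\lceil1/\gamma\rceil\big)\big\rceil.
$$

**Theorem 3 (Mistake Bound).** Let $\rho=\mathfrak R_n/n+30J\gamma$. For every sequence, every $U>0$ and every $f\in U\mathbb F$, Halvatron satisfies

$$
|M_T|\le L_T(f)+U\rho\,(|M_T|+n).
$$

In particular, if $U\rho<1$, then

$$
|M_T|\le\frac{L_T(f)+U\rho n}{1-U\rho}.
$$

For a binary class, the aggressive variant satisfies $\mathbb E|M_T|\le\mathrm{OPT}_T+\rho(T+n)/2$.

Increasing $n$ reduces the sequential term $\mathfrak R_n/n$, while $J$ grows only logarithmically. This is how the budget is separated from the mistake bound.

**Corollary 1 (Binary Classes).** Let $\lambda=\lceil\log(2D/d)\rceil$ and $\varepsilon\in(0,1]$. The parameters can be chosen so that

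$$
B=O(d\lambda^3/\varepsilon^2),\qquad b=O\big(B\log(2\lambda/\varepsilon)\big),\qquad\rho\le\varepsilon/4,\qquad n=O(D/\varepsilon^2).
$$

Halvatron and its aggressive variant then satisfy, respectively,

$$
|M_T|\le(2+\varepsilon)\mathrm{OPT}_T+O(D/\varepsilon),\qquad
\mathbb E|M_T|\le\mathrm{OPT}_T+\varepsilon T+O(D/\varepsilon).
$$

All constants are absolute. Taking $\varepsilon=1$ gives $O(D)$ mistakes on realizable sequences with $O(d\lambda^3)$ stored examples.

### 5.1 Comparison with Previous Results

With $n=m=B$, no halving is needed, and Theorem 3 gives the restart bound $\rho=\mathfrak R_B/B$. For the unit ball of an RKHS with kernel bounded by one, this is at most $1/\sqrt B$, which is the order in (1).

For a binary class the restart bound is $O(\sqrt{D/B})$. It gives nothing when $B\le D$, since then $\mathfrak R_B=B$. Corollary 1 replaces it by $O(\sqrt{d\lambda^3/B})$. Thus a bound of the form (1) holds against weighted votes over any Littlestone class, with $d\lambda^3$ in place of $D$ in the coefficient of $L_T(f)$.

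Suppose next that instances are strings of $w\ge2$ bits. The Sauer–Shelah lemma gives $D\le\log|\mathcal H|\le d(w+1)$. Hence every such class can be learned with $O(D)$ mistakes from $O(d\log^3w)$ stored examples. This takes $O(dw\log^3w)$ bits in total, compared with $O(dw^2)$ for SOA.

Finally, for $T\ge D$, the choice $\varepsilon=\sqrt{D/T}$ gives the optimal regret $O(\sqrt{DT})$ of Alon et al. (2021). The learner stores only an $O(d\lambda^3/D)$ fraction of the sequence.

### 5.2 Lower Bounds

The first lower bound adapts the counting argument of Floyd and Warmuth (1995).

**Theorem 4.** Consider a $(B,b)$-learner with $s=B+b\ge1$, and let $0<\gamma<\gamma_{5s}$. There are $f\in\mathbb F$ and an infinite sequence on which the learner errs in every round, although $y_tf(x_t)\ge\gamma$ for all $t$. For a binary class with $d\ge5s$, the sequence can be chosen realizable.

Formally, define $\rho^*(s)$ as the infimum of all $\rho\ge0$ with the following property. Some learner with $B+b\le s$ and some constant $A$ satisfy

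$$
|M_T|\le L_T(f)+U(\rho|M_T|+A)
$$

for all sequences, all $U>0$ and all $f\in U\mathbb F$.

**Corollary 2 (Trade-off).** For every class and every integer $s\ge1$, we have $\rho^*(s)\ge\gamma_{5s}$. Suppose also that $\mathfrak R_n\le c\,n^{1-a}$ for some $a,c>0$ and all $n$. Then there is $C=C(a,c)$ such that

$$
\rho^*(s)\le C\gamma\log(1/\gamma)\qquad\text{whenever }\gamma_k<\gamma\le\tfrac12\text{ and }s\ge Ck\log^2(1/\gamma).
$$

If in addition $\gamma_k=\Theta(k^{-r})$ with $r>0$, then $\rho^*(s)$ lies between $\Omega(s^{-r})$ and $O(s^{-r}\log^{2r+1}s)$.

Sample compression has size bounded in terms of $d$ alone, so one may hope for the same here. Call a learner *$R$-competitive* if $|M_T|\le R\cdot\mathrm{OPT}_T+A$ on all sequences, for some constant $A$. The constant may depend arbitrarily on the class and the learner.

**Theorem 5.** For each integer $R\ge2$ there are constants $c_R,C_R>0$ with the following properties.

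(a) For all integers $d\ge1$ and $\ell\ge4$, there is a class of VC dimension $d$ and Littlestone dimension $D=d\ell$ on which every $R$-competitive $(B,b)$-learner has

$$
B\ge d\qquad\text{and}\qquad s\log(s+2)\ge c_R\,d\log\log(D/d).
$$

(b) On every class of Littlestone dimension $D$, every $R$-competitive $(B,b)$-learner has $s\ge\frac12\log^*D-C_R$.

Here $s=B+b$, and $\log^*$ is the iterated logarithm.

## 6 Conclusion

The Littlestone dimension determines how many mistakes an online learner makes. Up to factors polylogarithmic in $D/d$, the VC dimension determines how much it must remember. A corresponding statement holds for real-valued classes, with the fat-shattering dimension of the absolutely convex hull.

Our results concern memory, and we do not claim that (4) or (6) can be computed efficiently. The logarithmic factors are also not settled. At constant VC dimension, the worst-case memory of a $3$-competitive learner lies roughly between $\log\log D$ and $\log^3D$. For realizable sequences, we do not know whether any dependence on $D$ is needed.

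## References

- Alon, N.; Ben-Eliezer, O.; Dagan, Y.; Moran, S.; Naor, M.; and Yogev, E. 2021. Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
- Alon, N.; Livni, R.; Malliaris, M.; and Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.
- Bagchi, A.; Chaudhary, A.; Eppstein, D.; and Goodrich, M. T. 2007. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*.
- Cai, Y.; Gupta, V.; Jiang, Y.; Liaw, C.; Mehta, A.; Moran, S.; Velegkas, G.; Wang, D.; and Warmuth, M. K. 2026. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- Cesa-Bianchi, N.; and Gentile, C. 2006. Tracking the best hyperplane with a simple budget Perceptron. *COLT*.
- Chazelle, B.; and Matoušek, J. 1996. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*.
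- Dekel, O.; Shalev-Shwartz, S.; and Singer, Y. 2008. The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*.
- Dudley, R. M. 1978. Central limit theorems for empirical measures. *Annals of Probability*.
- Eldan, R.; and Singh, M. 2018. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*.
- Floyd, S. 1989. Space-bounded learning and the Vapnik–Chervonenkis dimension. *COLT*.
- Floyd, S.; and Warmuth, M. K. 1995. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*.
- Foster, D. J.; Rakhlin, A.; and Sridharan, K. 2018. Online learning: Sufficient statistics and the Burkholder method. *COLT*.
- Li, J.; and Liao, S. 2023. Improved kernel alignment regret bound for online kernel learning. *AAAI*.
- Liao, Y.; Li, J.; Liao, S.; Hu, Q.; and Dang, J. 2024. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. *AAAI*. arXiv:2312.07032.
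- Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*.
- Littlestone, N.; and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation*.
- Moran, S.; and Yehudayoff, A. 2016. Sample compression schemes for VC classes. *Journal of the ACM*.
- Munro, J. I.; and Paterson, M. S. 1980. Selection and sorting with limited storage. *Theoretical Computer Science*.
- Orabona, F.; Keshet, J.; and Caputo, B. 2008. The Projectron: A bounded kernel-based Perceptron. *ICML*.
- Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Relax and randomize: From value to algorithms. *NIPS*.
- *Stable sample compression and recursive teaching at finite Littlestone dimension.* 2026. arXiv:2612.25536.

## Appendix

### A Proof of Theorem 2

Define $W_0(\theta)=\|\theta\|$ and

$$
W_r(\theta)=\sup_x\tfrac12\big[W_{r-1}(\theta+\delta_x)+W_{r-1}(\theta-\delta_x)\big].
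$$

Unrolling the recursion gives $W_n(0)=\mathfrak R_n$. By induction, $W_r$ is $1$-Lipschitz for $\|\cdot\|$ and $W_r(\theta)\ge\|\theta\|$. The two terms in the bracket therefore differ by at most $2$, so some $p\in[-1,1]$ equalizes them. Hence

$$
W_r(\theta)=\sup_x\min_{p\in[-1,1]}\max_y\big[W_{r-1}(\theta+y\delta_x)-yp\big].\tag{7}
$$

Let $z_1,\ldots,z_r$ be any sequence with $r\le n$. Write $\theta_r$ for its sum and $q_r$ for the resulting state. We claim that

$$
|V(q_r)-W_{n-r}(\theta_r)|\le E.\tag{8}
$$

For $r=n$, this is the assumption on the summary. For $r<n$, assume (8) for all sequences of length $r+1$. The brackets in (4) and (7) then differ by at most $E$ for every $x,p,y$. Taking the maximum, minimum and supremum preserves this bound, which proves (8).

Now let $z_i=(x_i,y_i)$, $i\le r$, be the updates of one epoch, complete or not. By (4) and (5), $V(q_i)\le V(q_{i-1})+y_ip_i$. For $f\in\mathbb F$, two uses of (8) give

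$$
\sum_{i\le r}y_if(x_i)\le W_{n-r}(\theta_r)\le V(q_r)+E\le V(q_0)+\sum_{i\le r}y_ip_i+E\le\mathfrak R_n+2E+\sum_{i\le r}y_ip_i.
$$

Summing over the $\lceil|\mathcal U|/n\rceil$ nonempty epochs finishes the proof. ∎

### B Proof of Lemma 1

Let $H$ denote binary entropy. We use $\sum_{i\le uN}\binom Ni\le2^{H(u)N}$ for $u\le1/2$.

**One reduction step.** Let $\alpha$ be supported on $z_1,\ldots,z_N$, where $m<N\le2m$. For $a\in\mathbb R^N$, write $\|a\|_z=\|\sum_ia_iz_i\|$. We find a probability vector with fewer than $0.9N$ nonzero entries within distance $2\gamma$ of $\alpha$.

For each $c\in\{-1,1\}^N$, fix a minimizer $\beta^c$ of

$$
\|\beta-\alpha\|_z+\gamma\langle c,\beta\rangle
$$

over the probability simplex. Comparison with $\beta=\alpha$ gives $\|\beta^c-\alpha\|_z\le2\gamma$.

Suppose $I\subseteq\mathrm{supp}\,\beta^c$, and let $a$ be supported on $I$ with $\sum_ia_i=0$. Then $\beta^c-ta$ is feasible for small $t>0$. Optimality and the triangle inequality give

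$$
\gamma\langle c,a\rangle\le\|a\|_z.\tag{9}
$$

For any index set $I$, let $\mathcal C_I$ be the set of patterns in $\{-1,1\}^I$ that satisfy (9) for all zero-sum vectors $a$ supported on $I$.

We claim that $\mathcal C_I$ shatters no set of size $2k$. Split such a set into two parts $K_1,K_2$ of size $k$. By the definition of $\gamma_k$, there are vectors $a^j$ supported on $K_j$ with $\|a^j\|_1=1$ and $\|a^j\|_z\le\gamma_k$. The labels are absorbed into the signs of the coefficients.

Choose $t_1,t_2$ with $|t_1|+|t_2|=1$ so that the entries of $a=t_1a^1+t_2a^2$ sum to zero. Then $\|a\|_1=1$ and $\|a\|_z\le\gamma_k<\gamma$. Any pattern that agrees with the signs of $a$ violates (9). This proves the claim.

Since $2k\le0.08N$, the Sauer–Shelah lemma gives $|\mathcal C_I|\le2^{H(0.08)N}$. Put $r=\lceil0.9N\rceil$. If $\beta^c$ has at least $r$ nonzero entries, then $c|_I\in\mathcal C_I$ for some $I$ of size $r$. The number of such $c$ is at most

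$$
\binom Nr2^{N-r}2^{H(0.08)N}\le2^{(H(0.1)+0.1+H(0.08))N}\le2^{0.98N}<2^N.
$$

So some $\beta^c$ has fewer than $0.9N$ nonzero entries.

**Iteration and rounding.** Since $0.9^7<1/2$, at most seven steps reduce the support to size at most $m$. Their total error is at most $14\gamma$. Finally, round each nonzero entry up or down to a multiple of $1/Q$, keeping the sum equal to one. This changes the vector by at most $m/Q\le\gamma$ in $\ell_1$, and hence by at most $\gamma$ in $\|\cdot\|_z$. The result is a candidate in (6) with error at most $15\gamma$. ∎

### C Proof of Lemma 2

After $r$ updates, the buffer holds $r\bmod m$ examples, and the occupied levels are the positions of the ones in the binary expansion of $\lfloor r/m\rfloor$. In particular, the state determines $r$.

**Error.** Adding $z$ to the buffer adds $z$ to $\hat\theta$. Turning a full buffer into a block leaves $\hat\theta$ unchanged. By Lemma 1, a merge that creates a block of level $j$ changes $\hat\theta$ by at most $15\gamma2^jm$ in seminorm. An epoch contains at most $n/(2^jm)$ such merges, and only $j=1,\ldots,J$ occur. The total error is therefore at most $15\gamma Jn$.

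**Memory.** Between rounds $|q|<n\le2^Jm$, so only levels below $J$ are occupied. There are thus $J+1$ containers, including the buffer, each with at most $m$ examples. An update introduces no example other than the current one.

Given the active set, the support of one container has at most

$$
\sum_{i\le m}\binom Bi\le(e(J+1))^m
$$

possibilities. Given a support of size $i\le m$, the weights or multiplicities are described by $i$ positive integers with sum at most $Q$. There are $\binom Qi\le(eQ/m)^m$ choices. Multiplying over the containers bounds the number of states with a given active set by $(e^2(J+1)\lceil1/\gamma\rceil)^B\le2^b$. ∎

### D Proof of Theorem 3

By Lemma 2, Theorem 2 applies with $\mathfrak R_n+2E=\rho n$. For Halvatron, $\mathcal U=M_T$, and $y_tp_t\le0$ on these rounds. Applying Theorem 2 to $f/U$ gives

$$
|M_T|-L_T(f)\le\sum_{t\in M_T}y_tf(x_t)\le U\Big\lceil\frac{|M_T|}n\Big\rceil\rho n\le U\rho(|M_T|+n).
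$$

The aggressive variant errs on round $t$ with probability $(1-y_tp_t)/2$, while $h\in\mathcal H$ has error $(1-y_th(x_t))/2$. Theorem 2 with $\mathcal U=\{1,\ldots,T\}$ bounds the sum of the differences by $\rho(T+n)/2$. ∎

### E Proof of Corollary 1

Choose

$$
n=\Big\lceil\frac{64C_0^2D}{\varepsilon^2}\Big\rceil,\qquad\gamma=\frac\varepsilon{240\lambda},\qquad k=\Big\lfloor\frac{C_0^2d}{\gamma^2}\Big\rfloor+1.
$$

Theorem 1 gives $\gamma_k<\gamma$ and $\mathfrak R_n/n\le\varepsilon/8$. Also $n\le65C_0^2D/\varepsilon^2$ and $m\ge240^2C_0^2d/\varepsilon^2$. Hence $n/m\le D/d$ and $J\le\lambda$. It follows that $\rho\le\varepsilon/4$, and Lemma 2 gives the stated memory.

For $h\in\mathcal H$, the hinge loss $L_T(h)$ is twice the number of errors of $h$. Apply Theorem 3 with $U=1$, and use $2/(1-\varepsilon/4)\le2+\varepsilon$ and $\rho n=O(D/\varepsilon)$. ∎

### F Proof of Theorem 4

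Put $k=5s$. Choose $x_1,\ldots,x_k$ such that $\|\sum_ia_i\delta_{x_i}\|>\gamma$ whenever $\|a\|_1=1$. These points are necessarily distinct.

For every $\sigma\in\{-1,1\}^k$, some $f\in\mathbb F$ has $\sigma_if(x_i)\ge\gamma$ for all $i$. Otherwise the convex set $\{(\sigma_if(x_i))_i:f\in\mathbb F\}$ is disjoint from $[\gamma,\infty)^k$. Separation then gives a probability vector $a$ with $\|\sum_ia_i\sigma_i\delta_{x_i}\|\le\gamma$, a contradiction.

Consider the states whose stored examples lie on distinct points among $x_1,\ldots,x_k$. Their number is at most

$$
2^b\sum_{i\le B}\binom ki2^i\le2^s\,2^{5sH(0.2)}<2^{5s}.
$$

So some labeling $\sigma$ differs from the vector of predictions of every such state. In each round, the adversary presents an example $(x_i,\sigma_i)$ that the current state misclassifies. The state stays in the counted family, so this continues forever.

For a binary class with $d\ge5s$, use a set of $k$ points shattered by $\mathcal H$. ∎

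### G Proof of Corollary 2

Let $0<\gamma<\gamma_{5s}$. On the sequence of Theorem 4, $|M_T|=T$ and $L_T(f/\gamma)=0$. The inequality defining $\rho^*$, with $U=1/\gamma$, becomes $\gamma T\le\rho T+A$ for all $T$. Thus $\rho\ge\gamma$, and $\rho^*(s)\ge\gamma_{5s}$.

For the upper bound, let $\gamma_k<\gamma\le1/2$ and take $n=\lceil(c/\gamma)^{1/a}\rceil$. Then $\mathfrak R_n/n\le\gamma$ and $J=O(\log(1/\gamma))$. Theorem 3 gives $\rho=O(\gamma\log(1/\gamma))$, and Lemma 2 gives $B+b=O(k\log^2(1/\gamma))$.

For the last claim, take $\gamma=2\gamma_k$ and $k=\lfloor c's/\log^2s\rfloor$, with $c'>0$ a small constant and $s$ large. ∎

### H Proof of Theorem 5

Fix a $(B,b)$-learner. Define

$$
G=R\,2^b(3B+3)^B,\qquad\ell_1=1,\qquad\ell_{j+1}=G\,\ell_j^{B+1}.
$$

By induction,

$$
\log\ell_j\le(B+2)^j\log G.\tag{10}
$$

A *ladder* is a sequence of *rungs*, where rung $i$ consists of two examples $(u_i,1)$ and $(v_i,-1)$. Consider $B+1$ ladders whose instances are all distinct, and let $P$ be the set of their examples. We call them a *trap* if two conditions hold.

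1. Each ladder has a level $j\ge1$ and exactly $\ell_j$ rungs. For each level $j$, some $h_j\in\mathcal H$ is correct on all ladders of that level.
2. Fix a ladder and a rung $i$. If $S\subseteq P$ contains no example from rungs $i,i+1,\ldots$ of this ladder, then every state $(S,w)$ predicts the same label on $u_i$ and $v_i$.

**Lemma 3.** A learner that has a trap is not $R$-competitive.

*Proof.* The adversary proceeds in *runs*. It picks the first ladder from which the learner stores no example. Such a ladder exists because there are $B+1$ of them. It then visits the rungs in order. By condition 2, the learner misclassifies exactly one example of the current rung, and the adversary presents that example. Every round is a mistake.

The state at the start of a run determines the state at the start of the next run. There are finitely many states with $S\subseteq P$, so these starting states eventually follow a cycle. Let $j$ be the highest level run in the cycle. If $j=1$, then $h_1$ makes only finitely many errors, and we are done.

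Otherwise, consider a maximal stretch of consecutive runs of levels below $j$ in the cycle. Their starting states are distinct. These states store only examples held at the beginning of the stretch or belonging to ladders of levels below $j$. There are at most $B+2(B+1)\ell_{j-1}$ such examples. So the stretch has at most $2^b(3(B+1)\ell_{j-1})^B$ runs, and its number of rounds is at most

$$
\ell_{j-1}\cdot2^b\big(3(B+1)\ell_{j-1}\big)^B=\ell_j/R.
$$

Each such stretch follows a run of level $j$, which has $\ell_j$ rounds on which $h_j$ is correct. Hence $\mathrm{OPT}_T\le T/(R+1)+O(1)$, while $|M_T|=T$. ∎

**Proof of (a).** The domain consists of $d$ disjoint trees. The nodes of each tree are the strings over $\mathbb N$ of length $1,\ldots,\ell$. A hypothesis selects one string of length $\ell$ in each tree and is positive exactly on its prefixes.

One node from each tree can be shattered, but two nodes from the same tree cannot. So the VC dimension is $d$. A learner that predicts $1$ exactly on prefixes of known positive nodes makes at most $d\ell$ mistakes. Conversely, an adversary can query a child of the current node and continue below that child or below a sibling, according to the label. This gives $D=d\ell$.

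Let $K=\lceil(B+1)/d\rceil$ and suppose $\ell_K\le\ell$. We construct a trap. Distribute $B+1$ ladders over levels $1,\ldots,K$, with ladders of the same level in different trees. In each ladder, $u_i$ and $v_i$ will be distinct children of $u_{i-1}$, where $u_0$ is the empty string. This ensures condition 1.

Ladder $r$ will use a finite alphabet $A_r$, and these alphabets are disjoint. Let $X_r$ be the finite set of nodes over $A_r$ in its tree. Choose the alphabets in the order $r=1,\ldots,B+1$ so that $|A_r|>2^{Z_r}$, where

$$
Z_r=2^b\Big(1+2\sum_{r'<r}|X_{r'}|+2(B+1)\ell\Big)^B.
$$

Now build the ladders in the reverse order, one rung at a time. When choosing rung $i$ of ladder $r$, consider all states whose examples come from the following sets:

- the nodes of $X_1,\ldots,X_{r-1}$, with either label;
- the ladders already built;
- the earlier rungs of ladder $r$.

There are at most $Z_r$ such states. By the pigeonhole principle, two children of $u_{i-1}$ over $A_r$ receive the same prediction in all of them. Take these as $u_i$ and $v_i$. The ladders built later lie in $X_1,\ldots,X_{r-1}$, so condition 2 holds.

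By Lemma 3, an $R$-competitive learner must have $\ell<\ell_K$. Since $\ell_1=1$, this forces $K\ge2$, that is, $B\ge d$. Then $K\le2s/d$. Moreover, $\log G=O_R((s+2)^2)$. By (10),

$$
\log\log\ell\le K\log(B+2)+\log\log G=O_R\Big(\frac sd\log(s+2)\Big).
$$

This proves (a).

**Proof of (b).** We reduce to order-invariant predictions by Ramsey's theorem, following Alon et al. (2019). We use two classical facts, both stated in that paper.

- *Shelah–Hodges.* A class of Littlestone dimension $D$ contains $N=\lfloor\log D\rfloor$ thresholds. That is, there are points $x_1,\ldots,x_N$ and hypotheses $g_1,\ldots,g_N$ with $g_i(x_j)=1$ if and only if $i\le j$.
- *Erdős–Rado.* Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{t+1}(x)=2^{\mathrm{twr}_t(x)}$. Suppose $M>t\ge2$, $\chi\ge2$ and $N\ge\mathrm{twr}_t(3M\chi\log\chi)$. Then every $\chi$-coloring of the $t$-subsets of an $N$-set has a homogeneous subset of size $M$.

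We may assume $B\ge1$. Order the threshold points by their indices. Color each $(B+1)$-subset by a table of the learner's predictions. An entry of the table specifies a query position, a string $w$, and for each other position whether it is stored with label $1$, stored with label $-1$, or absent. The number of colors is at most $\chi=2^{(B+1)3^B2^b}$.

Put $M=2(B+1)\ell_{B+1}+B$, and suppose there is a homogeneous set of size $M$. Reserve its last $B$ points. From the rest, take disjoint intervals of $2\ell_j$ consecutive points for $j=1,\ldots,B+1$. Name the points of interval $j$

$$
v_1<\cdots<v_{\ell_j}<u_{\ell_j}<\cdots<u_1.
$$

They form the only ladder of level $j$. The threshold at $u_{\ell_j}$ is correct on it, so condition 1 holds.

Let $S$ and $i$ be as in condition 2. Pad the instances of $S$ to $B$ points using reserved points, marked as absent. None of these $B$ points lies in the closed interval from $v_i$ to $u_i$. Adding $u_i$ or adding $v_i$ therefore gives two subsets of the same color with the query in the same position. The two predictions are the same entry of the same table. So condition 2 holds, and we have a trap.

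By Lemma 3, an $R$-competitive learner must satisfy

$$
\lfloor\log D\rfloor<\mathrm{twr}_{B+1}(3M\chi\log\chi).
$$

By (10), $\log\log(3M\chi\log\chi)=O_R(s\log(s+2))$. Hence $\log^*D\le B+\log^*s+O_R(1)\le2s+O_R(1)$, which proves (b). ∎
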